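# Bell Inequalities Change the Minimax Rate in Confounded Bandits with Two Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the transportable bandits of Liao, Ren and Yang (2026), the reward depends on two confounded variables, an action and an auxiliary variable, and each has its own instrument. The reward function is learned from one conditional moment equation, which is the same whether the auxiliary variable is a negative outcome or a mediator. We ask how much this equation discards, and determine the minimax exponents in a convolution design. For an $s$-smooth reward, $d$-dimensional variables and instruments of ill-posedness $\beta$, the squared risk is $n^{-2s/(2s+D)}$, up to a logarithmic factor in one regime. The moment equation gives $D=2d+4\beta$. The mediator graph gives $D=2d+2\beta$, and so do the independence constraints of the negative-outcome graph. The negative-outcome graph itself does strictly better exactly when $2s+\beta<d$, in which case
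$$D=\max\Big\{2d+\frac{4s\beta}{d-\beta},\ d+2s+3\beta\Big\}.$$
The gain comes from Bell inequalities. Under latent overlap, the exponent falls to that of unconfounded regression once $d\ge 2(s+\beta)$.

## 1 Introduction

A policy can be moved to a new domain only if the mechanisms shared with that domain have been learned accurately. In the framework of Liao, Ren and Yang (2026), one source supplies the law of an auxiliary variable $W$. Another supplies the reward function $f(A,W)$, in which both $W$ and the action $A$ are confounded. The authors give $A$ an instrument $Z_1$, give $W$ an instrument $Z_2$, and solve
$$\mathbb E[Y-f(A,W)\mid Z_1,Z_2]=0. \tag{1.1}$$
They use (1.1) both when $A$ affects $W$ (CCB-Med) and when it does not (CCB-Neg).

Equation (1.1) forgets which instrument belongs to which variable. Its operator smooths in both arguments, so the weaknesses of the two instruments multiply. This suggests a question: *must a learner pay for both instruments, and does the arrow from $A$ to $W$ change the price?*

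**Key Challenges.** First, the standard lower bounds for instrumental regression use errors that are only mean independent of the instruments. Such errors cannot arise from either causal graph. Second, the CCB-Neg structure $Z_1\to A\leftarrow U\to W\leftarrow Z_2$ is the graph of a Bell experiment, so it implies inequalities as well as independences. An optimal estimator must use these inequalities, and a valid lower bound must satisfy all of them.

**Our Contributions.**

- *Ill-posedness is paid once.* In both graphs, one instrument at a time suffices. The pair need not be jointly complete.
- *Inequality constraints change the rate.* When $2s+\beta<d$, CCB-Neg is polynomially easier than both CCB-Med and the model defined by its own independences. To our knowledge, this is the first minimax exponent shown to separate a causal graph from its equality constraints.
- *Matching lower bounds.* We construct structural models that conceal the reward function. They establish every exponent, including those under latent overlap, and they also give sharp exponents for policy suboptimality.

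### 1.1 Related Works

**Instrumental regression.** Hall and Horowitz (2005), Chen and Reiß (2011) and Meunier et al. (2024) obtain minimax rates under a conditional moment equation, and Shen et al. (2025) add observed covariates. The first row of our Theorem 5.1 is an instance of that theory, and every other row is faster. Dunker et al. (2014) use full independence of error and instrument, without separate instruments for separate variables. Conditioning one instrument on another endogenous variable, as in §3.1, is a familiar device in sequential and factorial trials (Robins, 1994; Blackwell, 2017).

**Inequality constraints.** Bell (1964) and Pearl (1995) derive inequalities from hidden common causes, and Balke and Pearl (1997) bound unidentified effects. Sachs et al. (2026) give a recent treatment of complete constraint sets. For discrete variables, Evans (2018) proves that a hidden-variable model has the same dimension as the model defined by its equalities. We show that their nonparametric rates can nevertheless differ, for a function identified in both.

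**Techniques.** Correcting a confounded regression by a simpler bias term follows Kallus, Puli and Shalit (2018). They assume that the bias is simple, whereas we derive this from the graph. Lemma 3.3 adapts the flat-source argument for two-source extractors (Chor and Goldreich, 1988). Lemma 4.1 uses directional medians of means (Lugosi and Mendelson, 2019). The majority rule in Lemma C.2 is the classical strategy for the Gale–Berlekamp switching game.

### 1.2 Preliminaries

**Notations.** Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, let $|v|$ be the sup-norm distance to $0$, and let $e_l(x)=e^{2\pi i l\cdot x}$. Unmarked norms and inner products are those of $L^2$. Constants in $\lesssim$ and $\asymp$ depend only on $s,\beta,d$ and the constants $c_0,\Gamma$ of §2.

**Bessel density** (Grafakos, 2014, §1.2). For $\beta>0$, let $\gamma$ be the periodized Bessel kernel. It is a positive probability density on $\mathbb T$ with $\hat\gamma(l)=(1+4\pi^2\|l\|_2^2)^{-\beta/2}$. If $\beta<d$, then $\gamma(v)\asymp|v|^{\beta-d}$. If $\beta\ge d$, then $\gamma(v)\lesssim\log(1/|v|)$.

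**Smoothing.** Throughout, $J$ is a large power of two. Fix a smooth even $\vartheta:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Put $\omega=\sum_l\vartheta(l/J)e_l$, and let $S$ be convolution with $\omega\otimes\omega$. Then $S$ is a self-adjoint contraction, and
$$|\omega(x)|\lesssim J^d(1+J|x|)^{-d-1},\qquad \|Sf-f\|\lesssim J^{-s}\|f\|_{C^s}. \tag{1.2}$$
Let $\mathcal P$ be the real trigonometric polynomials on $\mathbb T^2$ with frequencies in $[-2J,2J]^{2d}$. Let $\Lambda\subset\mathbb T$ be the regular grid of $k=(4J+1)^d$ points. Evaluation on $\Lambda^2$ identifies $\mathcal P$ with the $k\times k$ matrices, with $\langle x,y\rangle=k^{-2}\sum_{\Lambda^2}xy$.

### 1.3 Roadmap

We define the models in §2 and derive their observable consequences in §3. The estimator is in §4 and the rates are in §5. Proofs are in Appendices A–C.

## 2 Confounded Bandits with Two Instruments

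### 2.1 Problem Setting

We suppress the context, since finitely many contexts can be handled one at a time. We observe $2n$ independent copies of $(Z_1,Z_2,A,W,Y)$, with $Z_1,Z_2,A,W\in\mathbb T$ and
$$Y=f(A,W)+\epsilon,\qquad \|f\|_{C^s}\le1,\qquad \mathbb E\epsilon=0,\qquad \mathbb E[\epsilon^2\mid Z,A,W]\le4 .$$
Here $s>0$, the Hölder norm dominates the sup norm, and $Z=(Z_1,Z_2)$ is uniform on $\mathbb T^2$. One may regard the instruments as recommendations, and $V=(V_1,V_2)=(A-Z_1,W-Z_2)$ as the deviations from them.

**Assumption 2.1 (First stage).** For a constant $c_0\in(0,1)$:

1. $V$ is independent of $Z$.
2. $\chi_i(l):=\mathbb E\,e_l(-V_i)$ satisfies $|\chi_i(l)|\ge c_0\hat\gamma(l)$ for $i=1,2$ and all $l$.
3. The density of $V$ lies between $c_0\,\gamma\otimes\gamma$ and $c_0^{-1}\gamma\otimes\gamma$.

The law of $V$ is unknown. We call $V\sim\gamma\otimes\gamma$ the *reference first stage*. Assumption 2.1 concerns observed variables only. In particular, it does not make $(V,\epsilon)$ independent of $Z$, so $V$ need not be a control function.

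### 2.2 Causal Models

Within this setting we compare the following models.

- $\mathcal M_{\rm IV}$: equation (1.1) holds, and the first stage is the reference one.
- $\mathcal M_{\rm Med}$: there is a latent $U$, independent of $Z$, that determines $\epsilon$. Given $(U,Z)$, the action is drawn from a kernel depending on $(Z_1,U)$. Then $W$ is drawn from a kernel depending on $(Z_2,A,U)$.
- $\mathcal M_{\rm Neg}$: as in $\mathcal M_{\rm Med}$, but the second kernel does not depend on $A$.
- $\mathcal M_{\rm CI}$: $Z_1\perp(\epsilon,W,Z_2)$ and $Z_2\perp(\epsilon,A,Z_1)$. These are the independence constraints of $\mathcal M_{\rm Neg}$.

For a fixed $\Gamma>1$, the models $\mathcal M^\Gamma_{\rm Med}$ and $\mathcal M^\Gamma_{\rm Neg}$ add *latent overlap*: the densities $p(a\mid u)$ and $p(w\mid a,u)$ exist and are at most $\Gamma$.

One confounder may affect all of $A$, $W$ and $Y$, as in the experiments of Liao, Ren and Yang. Their diagrams omit the confounding arc between $W$ and $Y$. Our upper bounds cover that special case, while our lower bounds use the shared confounder.

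## 3 Causal Identification of the Reward Function

We reserve $n$ observations as a pilot sample. A *view* is a random linear functional $\zeta$ on $\mathcal P$, computed from the pilot sample and one further observation. It has *mean* $\theta\in\mathcal P$ and *noise level* $v$ if, given the pilot sample,
$$\mathbb E\zeta(\psi)=\langle\psi,\theta\rangle,\qquad \mathbb E\zeta(\psi)^2\le v^2\|\psi\|^2\qquad(\psi\in\mathcal P).$$
Averaging over the other $n$ observations in an orthonormal basis gives an estimate $\bar\theta$ with
$$\mathbb E\|\bar\theta-\theta\|^2\le k^2v^2/n. \tag{3.1}$$

### 3.1 Identification with One Instrument at a Time

Let $\hat\chi_i$ be the pilot empirical version of $\chi_i$. Set $\rho_i(l)=1/\hat\chi_i(l)$ if $|\hat\chi_i(l)|\ge c_0\hat\gamma(l)/2$, and $\rho_i(l)=0$ otherwise. Define a linear map $\tau$ by
$$\tau(e_l\otimes e_{l'})=\begin{cases}\rho_2(l')\,e_l(A)\,e_{l'}(Z_2),&l'\ne0,\\ \rho_1(l)\,e_l(Z_1),&l'=0,\end{cases}$$
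and put $\zeta_\infty(\psi)=\tau(S\psi)\,Y$. The first line uses the confounded action directly, because a mean-zero function of $Z_2$ already removes the bias.

**Lemma 3.1 (Instrumental view).** In $\mathcal M_{\rm CI}$ and $\mathcal M_{\rm Med}$, the view $\zeta_\infty$ has noise level $\lesssim J^\beta$ and mean $\theta_\infty=Sf+\Delta_\infty$, where $\mathbb E\|\Delta_\infty\|^2\lesssim J^{2\beta}/n$.

*Proof.* The argument is in §A.1.

This identifies $f$ even when (1.1) does not. Let $g(v)=\cos(2\pi l\cdot v)-\hat\gamma(l)$, and give $V$ the density $(\gamma\otimes\gamma)(1-t\,g\otimes g)$ with $t=\hat\gamma(l)^2/(\int\gamma g e_l)^2$. Both marginals equal $\gamma$, and $t\to0$ as $l\to\infty$, so Assumption 2.1 holds for large $l$. Yet $\mathbb E[e_l(A+W)\mid Z]=0$, so joint completeness fails.

### 3.2 Confounding Bias among Near-Compliers

Suppose that either $L=1$, or $\beta<d$ and $1\le L\le J$. The *near-compliers* at scale $L$ are the observations in
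$$C_L=\{|V_1|\le1/L,\ |V_2|\le1/L\}.$$
By Assumption 2.1, $q_L:=\mathbb P(C_L)\asymp L^{-2\beta}$ and $\mathbb P(|V_i|\le1/L)\asymp L^{-\beta}$. Let $\hat q_L$ be the pilot frequency of $C_L$, clipped to the known range of $q_L$. Define
$$\zeta_L(\psi)=\hat q_L^{-1}\,1_{C_L}\,Y\,(S\psi)(A,W),\qquad B_L(x,x')=q_L^{-1}\,\mathbb E[\epsilon\,1_{C_L}\,\omega(x-A)\,\omega(x'-W)].$$

**Lemma 3.2 (Observational views).** The view $\zeta_L$ has noise level $\lesssim L^\beta$ and mean $\theta_L=Sf+B_L+\Delta_L$, where $\mathbb E\|\Delta_L\|^2\lesssim L^{2\beta}/n$.

*Proof.* The argument is in §A.2.

These views are less noisy than $\zeta_\infty$, but they carry the confounding bias $B_L$. This bias need not be small. In $\mathcal M_{\rm Neg}$, however, it has low complexity.

For nonempty $I,I'\subseteq\Lambda$, let $u_{I,I'}=1_{I\times I'}/\|1_{I\times I'}\|$, and define
$$\ell(I,I')=1+\min\{2k,\ (|I|+|I'|)\lceil\log_2 2k\rceil\},\qquad \|y\|_\square=\max_{I,I'}\frac{|\langle y,u_{I,I'}\rangle|}{\sqrt{\ell(I,I')}}.$$
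Since $\sum_{I\neq\emptyset}(2k)^{-|I|}<1$, we have $\sum_{I,I'}2^{-\ell(I,I')}\le1$.

**Lemma 3.3 (A Bell inequality for the bias).** In $\mathcal M_{\rm Neg}$ with $\beta<d$, every $y\in\mathcal P$ satisfies
$$|\langle y,B_L\rangle|\lesssim J^dL^{-(d-\beta)/2}\sqrt{\log J}\ \|y\|_\square .$$
In $\mathcal M^\Gamma_{\rm Neg}$, for every $\beta>0$, we have $|\langle y,B_1\rangle|\lesssim J^{d/2}\|y\|_\square$.

*Proof.* The argument is in §A.3.

Informally, a near-complier's action stays close to a random instrument, so even given $U$ it typically spreads over at least $L^{d-\beta}$ locations. The same holds for $W$, independently. A confounder cannot steer two such variables onto the positive entries of an unstructured sign pattern. A mediator can be steered in this way, because it sees $A$.

## 4 Multiscale Correction Algorithm

For $R>0$, let $\mathcal B_R=\{B\in\mathcal P:\ |\langle y,B\rangle|\le R\|y\|_\square\text{ for all }y\}$. Given a view $\zeta$, split the $n$ non-pilot observations into $\ell(I,I')$ equal blocks, discarding any remainder. Let $\hat\mu_{I,I'}$ be a median of the block averages of $\zeta(u_{I,I'})$. Define
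$$F(x)=\max_{I,I'}\frac{|\langle x,u_{I,I'}\rangle-\hat\mu_{I,I'}|}{\sqrt{\ell(I,I')}},\qquad \hat x\in\arg\min_{x\in\mathcal P}\big\{\operatorname{dist}(x,\mathcal B_R)^2+2RF(x)\big\}. \tag{4.1}$$

**Lemma 4.1 (Bias estimation).** If $\zeta$ has mean $x$ and noise level $v$, and $n\ge2k+1$, then, given the pilot sample,
$$\mathbb E\|\hat x-x\|^2\lesssim Rv/\sqrt n+\operatorname{dist}(x,\mathcal B_R)^2 .$$

*Proof.* The argument is in §B.1.

**Algorithm 1.** *Input:* $J$ and scales $L_0<\dots<L_m=\infty$.

1. Compute the estimate $\bar\theta_{L_0}$ of (3.1).
2. For each $j<m$, apply (4.1) to $\zeta_{L_j}-\zeta_{L_{j+1}}$ to obtain $\hat x_j$. Take $R$ to be twice the coefficient in Lemma 3.3 at scale $L_j$.
3. Return $\hat f=\bar\theta_{L_0}-\sum_{j<m}\hat x_j$.

The algorithm starts from a confounded regression and removes its bias one scale at a time. The noisiest view is used only for the last correction.

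## 5 Theoretical Results

Let $\mathcal R_n(\mathcal M)=\inf_{\hat f}\sup_{\mathcal M}\mathbb E\|\hat f-f\|^2$.

**Theorem 5.1 (Minimax rates).** For all $s,\beta>0$, $d\ge1$ and $\Gamma>1$, we have $\mathcal R_n(\mathcal M)\asymp n^{-2s/(2s+D)}$, with $D$ given below. In the starred row, the upper bound has an extra factor $(\log n)^{5/2}$.

| Model | $D$ |
|---|---|
| $\mathcal M_{\rm IV}$ | $2d+4\beta$ |
| $\mathcal M_{\rm CI}$, $\mathcal M_{\rm Med}$, $\mathcal M^\Gamma_{\rm Med}$ | $2d+2\beta$ |
| $\mathcal M_{\rm Neg}$ with $2s+\beta\ge d$ | $2d+2\beta$ |
| $\mathcal M_{\rm Neg}$ with $2s+\beta<d$ $(*)$ | $\max\{2d+\frac{4s\beta}{d-\beta},\ d+2s+3\beta\}$ |
| $\mathcal M^\Gamma_{\rm Neg}$ | $\operatorname{median}\{2d,\ d+2s+2\beta,\ 2d+2\beta\}$ |

Every lower bound holds even if the first stage is known to be the reference one.

*Proof.* The upper bounds are in §B.2 and the lower bounds in §C.1–§C.4.

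In the starred row, both terms are strictly below $2d+2\beta$. The first is the larger when $\beta<d/3$. In the last row, $D$ equals the unconfounded value $2d$ exactly when $d\ge2(s+\beta)$. For a mediator, latent overlap never improves the exponent.

For example, take $d=4$ and $s=\beta=1$. Up to the logarithm, the risks in $\mathcal M_{\rm IV}$, $\mathcal M_{\rm CI}$, $\mathcal M_{\rm Neg}$ and $\mathcal M^\Gamma_{\rm Neg}$ are $n^{-1/7}$, $n^{-1/6}$, $n^{-3/17}$ and $n^{-1/5}$.

We next consider a target domain with the same $f$, where $W$ is a negative outcome with density $p^*$ and $\|p^*\|\le2$. Since $A$ does not affect $W$, we let a policy read $W$ before acting. A policy is a conditional density $\pi(a\mid w)\le2$ with value $\iint f\pi p^*$, and $\operatorname{SubOpt}(\pi)$ is its gap to the best such policy.

**Corollary 5.2 (Suboptimality).** In $\mathcal M_{\rm IV}$, $\mathcal M_{\rm CI}$, $\mathcal M_{\rm Neg}$ and $\mathcal M^\Gamma_{\rm Neg}$, the minimax expected suboptimality is of order $n^{-s/(2s+D)}$. In the starred row this holds up to $(\log n)^{5/4}$.

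*Proof.* The argument is in §C.5.

## 6 Conclusion

Stacking two instruments into one moment equation loses a polynomial factor in the risk. For a negative outcome with $2s+\beta<d$, keeping only the independences of the graph loses another.

The results are for the periodic convolution design with known $s$ and $\beta$, and the starred row retains a logarithmic gap. The convex program (4.1) involves exponentially many rectangles, and we make no claim of computational efficiency. Policies that cannot read $W$ may admit faster rates than those of Corollary 5.2.

## A Proofs for Identification

Since $Z$ is uniform and independent of $V$, the pair $(A,W)$ is also uniform and independent of $V$. Moreover, $\mathbb E[Y^2\mid Z,A,W]\le9$.

### A.1 Proof of Lemma 3.1

Condition on the pilot sample. If $l'\ne0$, then $\mathbb E[\epsilon\,\tau(e_l\otimes e_{l'})]=0$ because $Z_2\perp(\epsilon,A)$. If $l'=0$, the same follows from $Z_1\perp\epsilon$ and $\mathbb E\epsilon=0$.

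Substituting $Z_2=W-V_2$ or $Z_1=A-V_1$ gives
$$\mathbb E[\tau(e_l\otimes e_{l'})\mid A,W]=\rho\chi\,e_l(A)e_{l'}(W),$$
where $\rho\chi$ stands for $\rho_2(l')\chi_2(l')$ or $\rho_1(l)\chi_1(l)$, respectively. Hence each Fourier coefficient of $\Delta_\infty$ is at most $|1-\rho\chi|$ times that of $f$ in modulus.

Whether or not $\rho$ is set to zero, $|1-\rho\chi|\le2|\hat\chi-\chi|/(c_0\hat\gamma)$. Since $\mathbb E|\hat\chi-\chi|^2\le1/n$ and $\|f\|\le1$, the bound on $\Delta_\infty$ follows.

Finally, each of the systems $\{e_l(A)e_{l'}(Z_2)\}$ and $\{e_l(Z_1)\}$ is orthonormal, and $|\rho|\lesssim J^\beta$ at the frequencies used. This gives the noise level. ∎

### A.2 Proof of Lemma 3.2

Given $C_L$, the pair $(A,W)$ is uniform. So the second moment of $\zeta_L(\psi)$ is at most $9q_L\hat q_L^{-2}\|\psi\|^2\lesssim L^{2\beta}\|\psi\|^2$, and the mean of the view is $(q_L/\hat q_L)(Sf+B_L)$.

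The function $B_L$ is $S$ applied to $\mathbb E[\epsilon\mid A,W,C_L]$, so $\|B_L\|\le2$. Also $\mathbb E(q_L/\hat q_L-1)^2\lesssim1/(nq_L)$. Together these bound $\Delta_L$. ∎

### A.3 Proof of Lemma 3.3

Put $m_i=\mathbb P(|V_i|\le1/L\mid U)$ and
$$g_1(x)=\mathbb E[\omega(x-A)1\{|V_1|\le1/L\}\mid U],\qquad g_2(x)=\mathbb E[\omega(x-W)1\{|V_2|\le1/L\}\mid U].$$
In $\mathcal M_{\rm Neg}$, the pairs $(Z_1,A)$ and $(Z_2,W)$ are independent given $U$. Therefore
$$B_L=q_L^{-1}\mathbb E[\epsilon\,g_1\otimes g_2],\qquad \mathbb E[\epsilon^2m_1m_2]=\mathbb E[\epsilon^21_{C_L}]\le4q_L. \tag{A.1}$$

By (1.2), $\sum_{x\in\Lambda}|g_i(x)|\lesssim km_i$. On $\{|V_1|\le1/L\}$ we have $|x-A|\ge|x-Z_1|-1/L$, and $Z_1$ is uniform given $U$. The same holds for $W$. Thus
$$\|g_i\|_\infty\lesssim J^d\int_{\mathbb T}\big(1+J(|z|-1/L)_+\big)^{-d-1}dz\lesssim(J/L)^d .$$
Let $h\asymp(J/L)^d$ denote this bound.

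By splitting into positive and negative parts, we may suppose $g_i\ge0$. With $I_t=\{g_1>t\}$ and $I'_{t'}=\{g_2>t'\}$, on the grid we have
$$g_1\otimes g_2=\int_0^h\!\!\int_0^h1_{I_t\times I'_{t'}}\,dt\,dt'.$$
Empty rectangles contribute nothing and are omitted below. The definition of $\|\cdot\|_\square$ and Cauchy–Schwarz give
$$|\langle y,g_1\otimes g_2\rangle|\le\frac{\|y\|_\square}{k}\Big(\iint|I_t||I'_{t'}|\Big)^{1/2}\Big(\iint\ell(I_t,I'_{t'})\Big)^{1/2}.$$
Since $\int|I_t|\,dt\lesssim km_1$ and $\int|I'_{t'}|\,dt'\lesssim km_2$, this yields
$$|\langle y,g_1\otimes g_2\rangle|\lesssim\|y\|_\square\sqrt{m_1m_2}\ \min\{h^2k,\ hk(m_1+m_2)\log k\}^{1/2}. \tag{A.2}$$

By (A.1) and Cauchy–Schwarz,
$$\mathbb E\big[|\epsilon|\sqrt{m_1m_2(m_1+m_2)}\big]\le\sqrt{4q_L\,\mathbb E(m_1+m_2)}\lesssim q_L^{1/2}L^{-\beta/2}.$$
Hence $|\langle y,B_L\rangle|\lesssim L^{\beta/2}\sqrt{hk\log k}\,\|y\|_\square$, which is the first claim.

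Under latent overlap with $L=1$, we have $m_i=1$ and may take $h=\Gamma\|\omega\|_1\lesssim1$. The first term of the minimum in (A.2) gives the second claim. ∎

## B Proofs for the Upper Bounds

### B.1 Proof of Lemma 4.1

Fix a rectangle and write $\ell=\ell(I,I')\ge2$. By Chebyshev's inequality, a block average errs by more than $tv\sqrt{2\ell/n}$ with probability at most $t^{-2}$. The median errs by that much only if at least half the blocks do. For $t\ge4$, this has probability at most
$$2^\ell t^{-\ell}\le2^{-\ell}(4/t)^2 .$$
Summing over rectangles and integrating in $t$ gives $\mathbb EF(x)\lesssim v/\sqrt n$.

Let $B$ and $\hat B$ be the projections of $x$ and $\hat x$ onto the closed convex set $\mathcal B_R$. Put $y=\hat x-x$, so that $\|y\|_\square\le F(\hat x)+F(x)$. Then
$$\begin{aligned}\|y\|^2&=\langle y,\hat B-B\rangle+\langle y,(\hat x-\hat B)-(x-B)\rangle\\&\le2R\big(F(\hat x)+F(x)\big)+\tfrac12\|y\|^2+\|\hat x-\hat B\|^2+\|x-B\|^2 .\end{aligned}$$
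The optimality of $\hat x$ now gives $\|y\|^2\le4\|x-B\|^2+8RF(x)$. ∎

### B.2 Upper Bounds in Theorem 5.1

In every case take $J\asymp n^{1/(2s+D)}$. The squared smoothing bias is $\lesssim J^{-2s}$.

**Moment equation.** Replace $\tau(e_l\otimes e_{l'})$ by $e_l(Z_1)e_{l'}(Z_2)/(\hat\gamma(l)\hat\gamma(l'))$. In $\mathcal M_{\rm IV}$, the resulting view has mean $Sf$ and noise level $\lesssim J^{2\beta}$. Then (3.1) gives $D=2d+4\beta$.

**One instrument at a time.** By Lemma 3.1 and (3.1), $\bar\theta_\infty$ has risk $\lesssim J^{-2s}+J^{2d+2\beta}/n$. This gives $D=2d+2\beta$ in all the other models.

**Negative outcome with $2s+\beta<d$.** Choose a power of two $L_0\le J$ with $L_0\asymp J^{2s/(d-\beta)}$. Run Algorithm 1 with scales $L_0,2L_0,\dots,J,\infty$, and put $B_\infty=0$.

The $j$th difference of views has noise level $\lesssim L_j^\beta$ and mean
$$x_j=(B_{L_j}-B_{L_{j+1}})+(\Delta_{L_j}-\Delta_{L_{j+1}}).$$
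The first bracket lies in $\mathcal B_R$ by Lemma 3.3. The means telescope: $\theta_{L_0}-\sum_jx_j=Sf+\Delta_\infty$. By (3.1) and Lemma 4.1,
$$\mathbb E\|\hat f-f\|^2\lesssim J^{-2s}+\frac{J^{2d}L_0^{2\beta}}n+(\log J)^2\left(\frac{J^{2\beta}}n+\max_{L_0\le L\le J}\sqrt{\frac{J^{2d}L^{3\beta-d}\log J}{n}}\right).$$
The maximum is attained at an endpoint. There, $J^{2d}L^{3\beta-d}$ has order $J^{2d+4s\beta/(d-\beta)-2s}$ or $J^{d+3\beta}$, and both are at most $J^{D-2s}$. Since also $J^{2d}L_0^{2\beta}\lesssim J^D$, the risk is $\lesssim J^{-2s}(\log J)^{5/2}$.

**Latent overlap.** Use the scales $1,\infty$ with $R\asymp J^{d/2}$. The same argument bounds the risk by a constant times
$$J^{-2s}+\frac{J^{2d}+J^{2\beta}}n+\frac{J^{d/2+\beta}}{\sqrt n}.$$
This gives the exponent $\max\{2d,d+2s+2\beta\}$. The smaller of this and $2d+2\beta$ is the stated median. ∎

## C Proofs for the Lower Bounds

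We use the reference first stage, whose kernel is $Q(a,w\mid z)=\gamma(a-z_1)\gamma(w-z_2)$. Let $\|\cdot\|_Q$ be the $L^2$ norm under the resulting law of $(Z,A,W)$. Let $P_0$ be the law under which $Y$ is independent of $(Z,A,W)$ with density $\varphi(t)=1/(\pi\cosh t)$. This density has variance $\pi^2/4$.

Since $|\cosh(x+iy)|\ge|\cos y|\cosh x$, Cauchy's estimate on a unit disc gives
$$|\varphi^{(p)}(t)|\le6\,p!\,\varphi(t)\qquad(p\ge1). \tag{C.1}$$

### C.1 The Hard Reward Functions

Fix an integer $\nu\ge\beta$ and a nonzero smooth $b_0:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. Define signs $\iota_j$ by $\sum_j\iota_jx^j=\prod_{i=0}^{\nu-1}(1-x^{2^i})$, and put
$$b(t)=\sum_{j=0}^{2^\nu-1}\iota_j\,b_0(2^\nu t_1-j,t_2,\dots,t_d).$$
The product vanishes to order $\nu$ at $x=1$, so $\sum_j\iota_jj^q=0$ for $0\le q<\nu$. The summands of $b$ have disjoint supports. Hence every odd power of $b$ is orthogonal to all polynomials of degree below $\nu$.

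Divide $\mathbb T$ into $J^d$ cubic *cells*, and let $b_p(a)=b(Ja\bmod1)^p$ for $p\ge1$. We view a sign matrix $\sigma$, indexed by pairs of cells, as a function on $\mathbb T^2$. Set
$$f_\sigma=\delta\,\sigma\cdot(b_1\otimes b_1),\qquad\delta=cJ^{-s}.$$
For small $c$, $\|f_\sigma\|_{C^s}\le1$. The power $f_\sigma^p$ equals $\delta^p\sigma\cdot(b_p\otimes b_p)$ for odd $p$, and $\delta^p\,b_p\otimes b_p$ for even $p$.

Let $K$ be convolution with $\gamma$. Then
$$\|Kg\|\lesssim J^{-\beta}\|g\| \tag{C.2}$$
in each of two cases:

- $g$ is $1/J$-periodic with mean zero. Its spectrum then lies in $J\mathbb Z^d\setminus\{0\}$.
- $g$ is orthogonal on each cell to the polynomials of degree below $\nu$. Cellwise polynomial approximation gives $\|g\|_{H^{-\nu}}\lesssim J^{-\nu}\|g\|$. Hölder's inequality on Fourier coefficients gives $\|Kg\|\lesssim\|g\|^{1-\beta/\nu}\|g\|_{H^{-\nu}}^{\beta/\nu}$.

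**Reduction to testing.** Consider a family of matrices $\sigma$ with $N\to\infty$ free signs, each filling equally many entries. Suppose each $f_\sigma$ has an instance in the model whose observed law satisfies
$$\chi^2(P_\sigma\Vert P_0)\lesssim\delta^2\kappa^2, \tag{C.3}$$
with a constant independent of $c$. Suppose also that $N/\kappa^2\asymp J^D$.

By the Varshamov–Gilbert bound, at least $2^{N/8}$ members of the family differ pairwise in at least an eighth of their entries. Their reward functions are $\gtrsim\delta$ apart. With $J\asymp n^{1/(2s+D)}$, the Kullback–Leibler divergence of each sample law from $P_0^{\otimes2n}$ is $\lesssim c^2N$. For small $c$, Fano's inequality bounds the error of every test away from zero. Therefore
$$\mathcal R_n\gtrsim n^{-2s/(2s+D)}. \tag{C.4}$$

### C.2 Concealing the Reward Function

Call a probability kernel of $(A,W)$ given $Z$ *feasible* if the model permits it as the conditional law given $(Z,\epsilon)$. For the structural models, these are the mixtures over $U$ of the mechanisms in §2.2, with overlap where required. For $\mathcal M_{\rm CI}$, they are the kernels whose $A$-marginal ignores $z_2$ and whose $W$-marginal ignores $z_1$.

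Feasible kernels are closed under countable mixtures. For a signed kernel $H$, write $[H]\le t$ if both $Q\pm H/t$ are feasible. By convexity, such bounds add under sums.

For $0\le\gamma'\le\gamma$, define the signed kernel
$$(T_{\gamma'}g)(a\mid z)=\gamma'(a-z)g(a)-\gamma(a-z)\int\gamma'(a'-z)g(a')\,da'.$$
It has total mass zero and is linear in both $\gamma'$ and $g$. Write $T=T_\gamma$, and abbreviate the kernel $\gamma(a-z)$ to $\gamma$. We have $|Tg|\le2\|g\|_\infty\gamma$ and $|(T_{\gamma'}\otimes T_{\gamma''})g|\le4\|g\|_\infty Q$.

With $K_i$ acting on the $i$th argument, $(T\otimes T)g/Q=g-K_1g-K_2g+K_1K_2g$. The pairs $(Z_1,W)$, $(A,Z_2)$ and $(Z_1,Z_2)$ are each uniform. So (C.2) gives, for odd $p$,
$$\|(T\otimes T)f_\sigma^p/Q-f_\sigma^p\|_Q\lesssim\delta^pJ^{-\beta}. \tag{C.5}$$

**Lemma C.1.** Fix a model other than $\mathcal M_{\rm IV}$, a matrix $\sigma$, and $\kappa\ge J^{-\beta}$. Suppose that for every odd $p$ there is a signed kernel $H_p$ with
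$$[H_p]\lesssim J^s\delta^p,\qquad|H_p|\lesssim\delta^pQ,\qquad\|H_p/Q-f_\sigma^p\|_Q\lesssim\delta^p\kappa, \tag{C.6}$$
where the constants do not depend on $p$ or $c$. If $c$ is small, the model contains an instance with reward function $f_\sigma$ and the reference first stage that satisfies (C.3).

*Proof.* We first construct the even terms. For even $p$, put $\mu_p=\int b_p$ and $c_p=\delta^p\mu_p^2$, and let
$$H_p=\delta^p\,(Tb_p+\mu_p\gamma)\otimes(Tb_p+\mu_p\gamma).$$
Each factor, divided by $\gamma$, equals $b_p(a)-K(b_p-\mu_p)(z)$. By (C.2), the last two bounds in (C.6) hold for even $p$ too.

Let $\eta>0$ be a small constant and $|g|,|g'|\le1$. Then $\gamma\pm\eta Tg$ is a probability kernel bounded by $\Gamma\gamma$, so it respects overlap. Averaging $(\gamma+\xi\eta Tg)\otimes(\gamma\pm\xi\eta Tg')$ over a uniform sign $\xi$ gives $Q\pm\eta^2Tg\otimes Tg'$. Thus $[Tg\otimes Tg']$, $[Tg\otimes\gamma]$ and $[\gamma\otimes Tg']$ are all $\lesssim1$ in every model. It follows that $[H_p-c_pQ]\lesssim\delta^p$.

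Set $c_p=0$ for odd $p$. Define the density of $(\epsilon,A,W)$ given $Z$ by
$$G(t,\cdot)=\varphi(t)Q+\sum_{p\ge1}\frac{\varphi^{(p)}(t)}{p!}H_p=\tilde\varphi(t)\Big(Q+\sum_{p\ge1}\frac{\varphi^{(p)}(t)}{p!\,\tilde\varphi(t)}(H_p-c_pQ)\Big),$$
where $\tilde\varphi=\varphi+\sum_pc_p\varphi^{(p)}/p!$. By (C.1), for small $c$, $\tilde\varphi$ is a density with $\tilde\varphi\ge\varphi/2$.

The bounds on $[H_p-c_pQ]$ sum to $O(c)$, and the coefficients in the parentheses are at most $12$ in modulus. So the expression in parentheses is a mixture of a fixed countable family of feasible kernels, with weights depending on $t$. For a structural model, let $U$ consist of $\epsilon\sim\tilde\varphi$, the index of the selected kernel, and that kernel's latent variable. For $\mathcal M_{\rm CI}$, feasibility gives the two independences directly.

Next we check the conditions of §2.1.

- Since $\int\varphi^{(p)}=0$, we have $\int G\,dt=Q$.
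- Since $\int t\varphi^{(p)}=0$ for $p\ne1$ and $H_1$ has mass zero, $\mathbb E\epsilon=0$.
- For small $c$, $G\le\frac32\varphi Q$. Hence $\mathbb E[\epsilon^2\mid Z,A,W]\le3\pi^2/8<4$.

Finally, expand $\varphi(y)$ in a Taylor series around $y-f_\sigma$. The conditional density of $Y$ given $(Z,A,W)$ is then
$$\frac{G(y-f_\sigma,\cdot)}Q=\varphi(y)+\sum_{p\ge1}\frac{\varphi^{(p)}(y-f_\sigma)}{p!}\Big(\frac{H_p}Q-f_\sigma^p\Big).$$
By (C.1) and $\varphi(y-f_\sigma)\le3\varphi(y)$,
$$\chi^2(P_\sigma\Vert P_0)\lesssim\Big(\sum_p\|H_p/Q-f_\sigma^p\|_Q\Big)^2\lesssim\delta^2\kappa^2 .\qquad∎$$

### C.3 Mechanisms without an Arrow from $A$ to $W$

**Lemma C.2.** Let $0\le\gamma',\gamma''\le\gamma$. Suppose the cells are partitioned into classes $\Omega_1,\dots,\Omega_M$ with
$$\int_{\Omega_j}\gamma'(a-z)\,da\lesssim1/M\quad\text{for all }j,z. \tag{C.7}$$
Suppose also that $\sigma$ has at most $r$ distinct rows within each class. Then in $\mathcal M_{\rm Neg}$, for odd $p$,
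$$[(T_{\gamma'}\otimes T_{\gamma''})f_\sigma^p]\lesssim\sqrt r\,\delta^p .$$
If $M=1$, this also holds in $\mathcal M^\Gamma_{\rm Neg}$. The same statements hold with the two arguments exchanged.

*Proof.* The latent variable first picks a class $j$ uniformly. Give the distinct rows of that class independent uniform signs $\xi_1,\dots,\xi_r$, adding dummy rows if necessary. For each column $c'$, put $\xi'_{c'}=\operatorname{sign}\sum_i\sigma_{ic'}\xi_i$, breaking ties by fair coins. By symmetry, given $j$, the signs $\xi,\xi'$ have mean zero and
$$\mathbb E[\xi_i\xi'_{c'}]=\lambda\sigma_{ic'},\qquad\lambda=\frac1r\,\mathbb E|\xi_1+\dots+\xi_r|\gtrsim r^{-1/2}.$$

View $\xi$ and $\xi'$ as functions constant on cells, and set
$$g=M1_{\Omega_j}(1+\xi b_p)-1,\qquad g'=\xi'b_p .$$
Draw $A$ from $\gamma+\eta T_{\gamma'}g$. Independently, draw $W$ from $\gamma\pm\eta T_{\gamma''}g'$.

Both kernels have mass one. They are nonnegative for a small constant $\eta$, because $|g'|\le1$, $g\ge-1$, and (C.7) bounds $\int\gamma'(a-z)g(a)\,da$ above by a constant. If $M=1$, then $|g|\le1$, so overlap holds as well.

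We have $\mathbb Eg=\mathbb Eg'=0$ and $\mathbb E[g\otimes g']=\lambda\sigma\cdot(b_p\otimes b_p)$. The mixture is therefore
$$Q\pm\eta^2\lambda\delta^{-p}(T_{\gamma'}\otimes T_{\gamma''})f_\sigma^p.\qquad∎$$

**Choice of classes.** Let $M\le J^d$ be a power of $2^d$. Group the cells by their coordinates modulo $M^{1/d}$, so that each class has $J^d/M$ cells. Suppose $\gamma(v)\lesssim|v|^{\beta'-d}$ for some $\beta'\in(0,d)$. We claim that (C.7) holds whenever every cube of side $1/J$ has $\gamma'$-mass $\lesssim1/M$.

To see this, tile $\mathbb T$ by cubes of side $M^{1/d}/J$, each containing one cell of each class. On a tile at least one side length from $z$, the majorant $|a-z|^{\beta'-d}$ varies by a bounded factor. The majorant is integrable, so these tiles contribute $\lesssim1/M$ in total. Only boundedly many tiles remain, and each contributes $\lesssim1/M$ by hypothesis.

### C.4 Lower Bounds in Theorem 5.1

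In each case we find $N$ and $\kappa$ and apply (C.4). Rounding $r$ and $M$ to suitable powers of two affects only constants.

**(a) $\mathcal M_{\rm IV}$.** Following Chen and Reiß (2011), let $Y=(K\otimes K)f_\sigma(Z)+\xi$ with independent $\xi\sim\varphi$. Then $\mathbb E[\epsilon\mid Z]=0$, and the second moment bound holds for small $c$. By (C.1), and (C.2) in each argument, (C.3) holds with $\kappa=J^{-2\beta}$. With $N=J^{2d}$, we get $D=2d+4\beta$.

**(b) $\mathcal M_{\rm CI}$.** Take $H_p=(T\otimes T)f_\sigma^p$. Both of its marginals vanish and $|H_p|\le4\delta^pQ$, so $[H_p]\le4\delta^p$ for every $\sigma$. By (C.5), Lemma C.1 applies with $\kappa=J^{-\beta}$. With $N=J^{2d}$, we get $D=2d+2\beta$.

**(c) $\mathcal M^\Gamma_{\rm Med}$, and hence $\mathcal M_{\rm Med}$.** Take
$$H_p=\gamma(a-z_1)\,T[f_\sigma^p(a,\cdot)](w\mid z_2).$$
The mechanism for $W$ sees $a$, so it can implement this perturbation alone, and $[H_p]\lesssim\delta^p$. Also $H_p/Q-f_\sigma^p=-K_2f_\sigma^p$. Again $\kappa=J^{-\beta}$, $N=J^{2d}$ and $D=2d+2\beta$.

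For (d) and (e), take $H_p=(T\otimes T)f_\sigma^p$. Divide each class into $r$ equal groups, and require the rows of $\sigma$ to agree within each group. Then $N=MrJ^d$. If $r\lesssim J^{2s}$ and (C.7) holds for $\gamma'=\gamma$, then Lemma C.2 and (C.5) give (C.6) with $\kappa=J^{-\beta}$.

**(d) $\mathcal M^\Gamma_{\rm Neg}$.** Take $M=1$ and $r\asymp J^{\min\{d,2s\}}$. This gives the exponent $\min\{2d+2\beta,\ d+2s+2\beta\}$. Separately, $H_p=0$ satisfies (C.6) with $\kappa=1$ for every $\sigma$, which gives $2d$. The larger of the two exponents is the stated median.

**(e) $\mathcal M_{\rm Neg}$, structured signs.** Let $\beta'=\beta$ if $\beta<d$. Otherwise choose $\beta'\in(0,d)$ with $\beta'\ge d-2s$. A cube of side $1/J$ has $\gamma$-mass $\lesssim J^{-\beta'}$. So we may take $M\asymp J^{\beta'}$ and $r\asymp J^{\min\{d-\beta',2s\}}$, which gives the exponent
$$d+\beta'+\min\{d-\beta',2s\}+2\beta .$$
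This equals $2d+2\beta$ if $2s+\beta\ge d$, and $d+2s+3\beta$ otherwise.

**(f) $\mathcal M_{\rm Neg}$, arbitrary signs.** Suppose $2s+\beta<d$, and put $L=J^{2s/(d-\beta)}\le J$. Split $\gamma=\gamma^++\gamma^-$ with $\gamma^+=\gamma1\{|v|\le1/L\}$, and write $T^\pm=T_{\gamma^\pm}$. Take
$$H_p=(T^-\otimes T+T^+\otimes T^-)f_\sigma^p=(T\otimes T-T^+\otimes T^+)f_\sigma^p .$$

Since $\gamma^-\lesssim L^{d-\beta}=J^{2s}$, condition (C.7) holds for $\gamma^-$ with $M\asymp J^{d-2s}$. Each class then has only $r\asymp J^{2s}$ cells. So Lemma C.2 applies to every $\sigma$, by rows for $T^-\otimes T$ and by columns for $T^+\otimes T^-$. Hence $[H_p]\lesssim J^s\delta^p$.

Let $\mu=\int\gamma^+\asymp L^{-\beta}$. Then
$$|(T^+\otimes T^+)f_\sigma^p|/Q\le\delta^p\prod_{i=1}^2\big(1\{|V_i|\le1/L\}+\mu\big),$$
and the right side has $\|\cdot\|_Q$-norm $\lesssim\delta^p\mu$. Together with (C.5), this gives (C.6) with $\kappa=L^{-\beta}$. With $N=J^{2d}$, the exponent is $2d+4s\beta/(d-\beta)$.

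Cases (e) and (f) give both rows for $\mathcal M_{\rm Neg}$. ∎

### C.5 Proof of Corollary 5.2

For each $w$, let $\hat\pi(\cdot\mid w)$ maximize $\int\hat f(a,w)\pi(a\mid w)\,da$. With $\pi^*$ optimal for $f$,
$$\operatorname{SubOpt}(\hat\pi)\le\iint(f-\hat f)(\pi^*-\hat\pi)p^*\le2\|p^*\|\,\|\hat f-f\|.$$
Theorem 5.1 now gives the upper bounds.

For the lower bounds, take $p^*=1$ and the families of §C.4. The function $b$ integrates to zero, and it is positive and negative on sets of equal measure. So $1+\operatorname{sign}f_\sigma$ is an optimal policy, with value $\iint|f_\sigma|$. Since $|\pi-1|\le1$ for every policy $\pi$,
$$\operatorname{SubOpt}_\sigma(\pi)+\operatorname{SubOpt}_{\sigma'}(\pi)\ge2\iint|f_\sigma|-\iint|f_\sigma+f_{\sigma'}|=2\iint_{\{\sigma\ne\sigma'\}}|f_\sigma| .$$
On the packing of §C.1, the right side is $\gtrsim\delta$. A policy whose suboptimality is below half this separation therefore identifies $\sigma$. The same application of Fano's inequality gives expected suboptimality $\gtrsim\delta\asymp n^{-s/(2s+D)}$. ∎
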